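# THE $n^2k$ COST OF VERIFYING mEJR+ IS ESSENTIALLY OPTIMAL UNDER SETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) train routers for simulation-augmented generation by rewarding a slate of $k$ out of $n$ viewpoints according to its mEJR+ factor, which they compute in $O(n^2(\log n+k))$ time. We show that, under the randomized Strong Exponential Time Hypothesis (SETH), this running time is optimal up to a factor $n^{o(1)}$ whenever $\log^2 n\le k\le n/2$. For no $\varepsilon>0$ can an algorithm using $O(n^{2-\varepsilon}k)$ time per slate distinguish slates that satisfy mEJR+ from slates that violate even the weaker axiom mPJR+. This holds for unit vectors in dimension $O(\log n)$, after any polynomial amount of preprocessing, and with the cost amortized over a batch of slates. Thus, for polynomially large $k$, checking mPJR+ is polynomially harder under SETH than finding a slate that satisfies it. The same construction gives a lower bound for approximating the factor in general metrics. When voters and candidates are separate sets and $k$ is polynomially large, it gives the exact lower bound in constant dimension.

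## 1 INTRODUCTION

In simulation-augmented generation, a router picks $k$ of $n$ simulated individuals whose responses should stand in for those of the whole pool. Kraiczy et al. (2026) make this requirement precise through the proportional clustering axiom mPJR+. Anonymous (2026) turn it into a training objective, in a framework called *reinforcement learning from social choice axioms* (RL-SCA). Their reward is based on the *mEJR+ factor*, which measures how far a slate is from satisfying the stronger axiom mEJR+. Their main theorem computes this factor in $O(n^2(\log n+k))$ time.

**The verification challenge.** Training pays this cost for every sampled slate, and there are several reasons to hope it can be reduced. The algorithm sweeps over the population separately for each of the $k$ representation levels, although the levels are nested. It makes no use of the fact that viewpoints are normalized Euclidean embeddings. The embeddings are also known before training starts, and many slates are scored against each population, so work might be shared between slates. Finally, one might switch to a neighboring axiom with a cheaper verifier.

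**Prior work and its limitations.** Closely related tasks avoid the factor $k$. The rule SEAR (Aziz et al., 2024) *finds* an mPJR+ slate in $O(n^2\log n)$ time (Kraiczy et al., 2026), and proportional fairness can be audited in quadratic time (Chen et al., 2019). For *checking* mPJR+, He et al. (2026) give one algorithm based on submodular minimization and another that is exponential in $k$. They also prove coNP-completeness for mPJR and for a fixed-level variant of mPJR+. Those hardness results do not apply to mEJR+ or mPJR+, which are verifiable in polynomial time. To our knowledge, no lower bound beyond the input size was known for either axiom.

**Our approach: a sliding window of voters.** A violation is specified by an unselected candidate, a radius and a level. There are about $n\cdot n\cdot k$ such triples, and we use them to test triples of Boolean vectors for orthogonality. The obstacle is monotonicity. Each voter enters a candidate's ball only once, and a voter's distance to the $\ell$th representative can only grow with $\ell$. Different levels therefore cannot use the voters independently.

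We arrange the voters in rows that enter the ball one at a time, and let the $h$th tested level see a window of $h$ consecutive rows. The size of the window does not change as the radius grows, so additional voters can hold every tested level at the edge of a violation simultaneously. The oldest row in the window decides whether the violation occurs. Each row is thus reused once per level.

Our contributions, all under randomized SETH, are:

- **A tight bound for the mEJR+ factor.** For $\log^2n\le k\le n/2$, time $O(n^{2-\varepsilon}k)$ per slate is impossible. This holds for unit vectors in logarithmic dimension, even with polynomial preprocessing and batching (Theorem 1).
- **The same bound for a range of axioms.** It applies to mPJR+ and to every axiom between mEJR+ and mPJR+ (Corollary 1).
- **A price for accuracy.** In general metrics and for the same range of $k$, resolving the factor to within $1+\delta$ is impossible in $O(n^{1-\varepsilon}k/\delta)$ time per slate, for $1/n\le\delta\le1/2$ (Theorem 2).
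- **Constant dimension.** If voters and candidates are separate sets and $n^{\Omega(1)}\le k\le n/2$, the bound of Theorem 1 holds in a dimension independent of $n$ (Theorem 3).

### 1.1 Preliminaries

**Proportional representation.** We use the model of Anonymous (2026). A population $N$ of $n$ points with distances $\Delta$ supplies both the voters and the candidates. A slate is a set $X\subseteq N$ of size $k$. Write $q_\ell:=\lceil \ell n/k\rceil$, and let $\Delta_\ell(i,X)$ be the $\ell$th smallest distance from $i$ to a member of $X$.

**Definition 1 (mEJR+ and mPJR+).** A *claim* against $X$ is a triple $(S,c,\ell)$ with $\ell\in[k]$, $c\in N\setminus X$, $S\subseteq N$ and $|S|\ge q_\ell$. Its radius is $r:=\max_{i\in S}\Delta(i,c)$. The slate satisfies

- *mEJR+* if every claim has $\min_{i\in S}\Delta_\ell(i,X)\le r$;
- *mPJR+* if every claim has $|\{x\in X:\min_{i\in S}\Delta(i,x)\le r\}|\ge\ell$.

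The *mEJR+ factor* $\beta^\star(X)$ is the least $\beta\ge0$ such that every claim has $\min_{i\in S}\Delta_\ell(i,X)\le\beta r$, or $+\infty$ if there is none.

The axiom mEJR+ implies mPJR+, and it holds exactly when $\beta^\star(X)\le1$. In the *two-set model* (Kellerhals & Peters, 2024; He et al., 2026), $S$ is drawn from a set of $n$ voters, while $X$ and $c$ are drawn from a separate set of candidates.

**Batch verification.** A *batch algorithm* receives one population and a list of $J$ slates. It returns one answer per slate, each correct with probability at least $2/3$. An algorithm with preprocessing time $O(n^C)$ and time $t$ per slate gives a batch algorithm with time $O(n^C+Jt)$. Batch lower bounds therefore cover preprocessing, as well as ordinary single-slate algorithms.

We work on a word RAM, and all input numbers are rationals with $O(\log n)$ bits. A slate size $k=k(n)$ is *admissible* if it is computable in $O(n)$ time and $\log^2 n\le k\le n/2$ for all large $n$.

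**The hardness assumption.** Throughout, SETH means the randomized form of the hypothesis of Impagliazzo & Paturi (2001): for every $\gamma>0$, there is a clause width at which satisfiability on $\nu$ variables has no bounded-error $O(2^{(1-\gamma)\nu})$-time algorithm.

Vectors $a,b,v\in\{0,1\}^d$ are *orthogonal* if no coordinate equals 1 in all three. The problem *3-OV* asks whether three given sets of $M$ vectors contain an orthogonal triple with one vector from each set. We use SETH only through the following standard consequence.

**Fact 1 (Williams, 2005; Impagliazzo et al., 2001).** *Under SETH, for every $\gamma>0$ there is a $\kappa\ge1$ such that 3-OV in dimension $d=\lceil\kappa\log M\rceil$ has no bounded-error $O(M^{3-\gamma})$-time algorithm.*

The reduction sparsifies the formula, splits its variables into three equal parts, and maps each partial assignment to the indicator vector of the clauses it does not satisfy.

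## 2 LOWER BOUNDS FOR VERIFIABLE REWARDS

An algorithm *separates* the two axioms if it accepts slates that satisfy mEJR+ and rejects slates that violate mPJR+. It may answer arbitrarily on all other slates.

**Theorem 1 (Cost of verification).** *Assume SETH. For all $\varepsilon>0$ and $C\ge1$ there is a constant $D$ such that, for every admissible $k$, no batch algorithm separates the two axioms in time*
$$O(n^C+J\,n^{2-\varepsilon}k)$$
*on populations of $n$ Euclidean unit vectors in dimension at most $D\log n$.*

In this dimension all squared distances can be computed in $O(n^2\log n)$ time. The algorithm of Anonymous (2026) therefore matches Theorem 1.

**Corollary 1.** *Assume SETH. Let $k=\lceil n^\alpha\rceil$ for a fixed $\alpha\in(0,1)$, or let $k=\lfloor n/2\rfloor$. For no $\varepsilon>0$ can the mEJR+ factor be computed in time $O(n^{2-\varepsilon}k)$ or $O(n^2k^{1-\varepsilon})$. The same holds for verifying any axiom that is implied by mEJR+ and implies mPJR+.*

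Indeed, each of these tasks separates the two axioms, and $k^{\varepsilon}=n^{\Omega(1)}$. In particular, none of them has an $O(n^{3-\varepsilon})$-time algorithm that works for all $k$.

**Theorem 2 (Cost of accuracy).** *Assume SETH. Let $\varepsilon>0$ and $C\ge1$, let $k$ be admissible, and let $\delta=\delta(n)\in[1/n,1/2]$ be computable in $O(n)$ time. No batch algorithm distinguishes $\beta^\star(X)\le1$ from $\beta^\star(X)>1+\delta$ in time $O(n^C+J\,n^{1-\varepsilon}k/\delta)$, even on metrics given by a matrix with all off-diagonal entries in $[1,2]$.*

**Theorem 3 (Constant dimension in the two-set model).** *Assume SETH. For all $\alpha,\varepsilon>0$ and $C\ge1$ there is a constant $D$ such that, for every admissible $k\ge n^\alpha$, no batch algorithm separates the two axioms in time $O(n^C+J\,n^{2-\varepsilon}k)$ on instances whose $n$ voters and at most $n$ candidates are unit vectors in $\mathbb R^D$.*

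We first build an instance from integer scores, where a lower score means a smaller distance. We then turn the scores into distances and account for the running time.

### 2.1 Encoding Orthogonal Triples

**Parameters.** Let $m,w\ge1$ be integers. Split each vector $a\in\{0,1\}^{mw}$ into $m$ chunks $a_1,\dots,a_m$ of $w$ bits. We identify a chunk with an integer in $\{0,\dots,2^w-1\}$ and write $\wedge$ for bitwise AND. Set $g:=m2^w$, so that $g>m$. The map
$$\operatorname{key}(j,u):=(j-1)2^w+u$$
is a bijection from pairs of a position $j\in[m]$ and a chunk value $u$ to $\{0,\dots,g-1\}$.

Suppose $16g\le k\le n/2$. Fix a set $A$ of at most $n/16$ vectors and a list $b^1,\dots,b^T$ with $1\le T\le n/(16g)$. Extend the list to all integer indices by $b^{y+T}=b^y$. Define
$$K:=\left\lfloor \frac{k}{16g}\right\rfloor,\qquad L:=(K+1)g,\qquad \Lambda:=g^2,\qquad W:=\Lambda(T+K+1).$$
The population will depend only on $A$ and $b^1,\dots,b^T$. Each slate will encode a further list $V=(v^1,\dots,v^K)$.

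**Inner points.** There are two kinds.

1. For each $a\in A$ there is a *challenger* $c_a$.
2. *Options* carry labels $(h,e,\sigma)$, where $h$ is the option's *layer*. For each $h\in[K]$, $e\in\{0,\dots,g-1\}$ and $\sigma\in\{0,1\}$ there is one option $(h,e,\sigma)$. There are also $k-Kg$ *fixed* options: $L$ labeled $(0,0,0)$, and the rest labeled $(K+1,0,0)$.

Layer $K+1$ is nonempty because $L+Kg\le3Kg<k$.

**Slates.** The slate $X_V$ contains every fixed option. For each $h\in[K]$ and $e=\operatorname{key}(j,u)$, it also contains $(h,e,1)$ if $u\wedge v^h_j=0$, and $(h,e,0)$ otherwise. Thus $|X_V|=k$. When $X_V$ is listed by layer, layer $h\in[K+1]$ starts at position
$$\ell_h:=L+(h-1)g+1.$$
Since $n/k\ge2$, the thresholds $q_\ell$ are strictly increasing and at least 2. For $h\in[K]$ they satisfy
$$g\le q_{\ell_{h+1}}-q_{\ell_h}\le gn/k+1.\tag{1}$$

**Outer points.** There are three kinds.

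1. There is a *probe* $(y,j,u)$ for every *row* $y\in\{2-K,\dots,T\}$, position $j\in[m]$ and chunk value $u$. It is *compatible* with $a$ if $u=a_j$. Each row has $g$ probes, of which exactly $m$ are compatible with any given $a$.
2. *Ballast* points have types $\eta\in[K]$. For $h\in[K]$, the number with type at most $h$ is
$$P_h:=q_{\ell_h}-mh.$$
These numbers are positive and increasing, by $q_{\ell_1}>g>m$ and (1). Also by (1), each type $\eta\ge2$ has at most $gn/k$ points. Put $P_0:=0$ and $P_{K+1}:=P_K$.
3. *Idle* points bring the total number of inner and outer points to $n$.

There is room for all of these. The number of inner points is $|A|+k+Kg\le19n/32$. The number of probes is less than $g(K+T)\le3n/32$. The number of ballast points is $P_K\le\ell_Kn/k\le6n/32$, since $\ell_K=2Kg+1\le3Kg$.

**Scores.** For an outer point $i$ and an inner point $p$, the integer $s(i,p)$ is given by the following table.

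| | challenger $c_a$ | option $(h,e,\sigma)$ |
|---|---|---|
| probe $(y,j,u)$ | $\Lambda y+W(u-a_j)^2$ | $\Lambda(y+h-1)+\big(\operatorname{key}(j,u\wedge b^y_j)-e\big)^2+\sigma$ |
| ballast of type $\eta$ | $0$ | $W(h-\eta+1)$ |
| idle | $0$ | $0$ |

Let $s_\ell(i)$ be the $\ell$th smallest score from $i$ to a member of $X_V$.

**Layer invariant.** Because $(g-1)^2+1<\Lambda$, the scores from a probe in row $y$ to layer $h$ lie in
$$[\Lambda(y+h-1),\ \Lambda(y+h)-1].\tag{2}$$
In particular, every score from a probe to an option is less than $W$.

For every outer point, scores to options are nondecreasing from one layer to the next. Hence, if position $\ell$ belongs to layer $h$, then $s_\ell(i)$ is a score to layer $h$. Moreover, $s_{\ell_h}(i)$ is the smallest score from $i$ to a selected option of layer $h$.

For $h\in[K]$, a probe $i=(y,j,u)$ attains the left endpoint of (2) only at the option $(h,\operatorname{key}(j,u\wedge b^y_j),0)$. By the definition of $X_V$,
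$$s_{\ell_h}(i)>\Lambda(y+h-1)\iff u\wedge b^y_j\wedge v^h_j=0.\tag{3}$$

Call $V$ *positive* if some triple $(a,b^y,v^h)$ with $a\in A$ is orthogonal, and *negative* otherwise.

**Lemma 1 (Orthogonal triples give violations).** *If $V$ is positive, there are a challenger $c$, a level $\ell$, an integer $t\in[T]$ and a set $S$ of $q_\ell$ outer points such that*
$$\max_{i\in S}s(i,c)\le\Lambda t\qquad\text{and}\qquad \Big|\Big\{x\in X_V:\min_{i\in S}s(i,x)\le\Lambda t\Big\}\Big|<\ell .$$

*Proof.* By periodicity, there are $a\in A$, $h\in[K]$ and $t\in[T]$ such that $(a,b^{t-h+1},v^h)$ is orthogonal. The rows $t-h+1,\dots,t$ all exist. Let $S$ consist of their $mh$ probes compatible with $a$, together with the $P_h$ ballast points of type at most $h$. Then $|S|=q_{\ell_h}$, and every member has score at most $\Lambda t$ to $c_a$.

Every member also has $s_{\ell_h}(i)>\Lambda t$. For ballast, $s_{\ell_h}(i)\ge W>\Lambda T$. For rows $y>t-h+1$, the inequality follows from (2). For row $t-h+1$, it follows from (3) and orthogonality.

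Thus only selected options in layers below $h$ can have score at most $\Lambda t$ from a member of $S$. There are $\ell_h-1$ such options, so we may take $c=c_a$ and $\ell=\ell_h$. □

**Lemma 2 (No other violations).** *If $V$ is negative, then for every inner point $c\notin X_V$, every integer $\tau$ and every $\ell\in[k]$, the set*
$$\Gamma:=\{i\text{ outer}: s(i,c)\le\tau<s_\ell(i)\}$$
*has fewer than $q_\ell$ members.*

*Proof.* Let $h\in\{0,\dots,K+1\}$ be the layer containing position $\ell$, and let $t:=\lfloor\tau/\Lambda\rfloor$. No idle point lies in $\Gamma$. By (2), a probe of $\Gamma$ in row $y$ has $\Lambda t\le\tau<\Lambda(y+h)$, so
$$y\ge t-h+1.\tag{4}$$

*Case 1: $c$ is a challenger $c_a$.* An incompatible probe in row $y$ has $s(i,c)\ge\Lambda y+W$. This exceeds all its scores to options, so it is not in $\Gamma$. A compatible probe in $\Gamma$ has $\Lambda y\le\tau$, so $y\le t$. Together with (4), this leaves at most $mh$ probes. A ballast point in $\Gamma$ has $0\le\tau<W(h-\eta+1)$, so $\eta\le h$. Therefore
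$$|\Gamma|\le mh+P_h.$$
For $h=0$ the right side is zero. For $h=K+1$ it equals $q_{\ell_K}+m$, which by (1) is less than $q_{\ell_{K+1}}\le q_\ell$.

For $h\in[K]$ the right side equals $q_{\ell_h}$. So $|\Gamma|\ge q_\ell$ would force $\ell=\ell_h$ and exactly $mh$ probes in $\Gamma$. In that event row $y=t-h+1$ exists, and all its compatible probes $(y,j,a_j)$ lie in $\Gamma$. Each of them has $s_{\ell_h}(i)>\tau\ge\Lambda(y+h-1)$. By (3), $a_j\wedge b^y_j\wedge v^h_j=0$ for every $j\in[m]$, which contradicts the assumption that $V$ is negative.

*Case 2: $c$ is an unselected option.* Its layer $h_0$ lies in $[K]$. If $h=0$, the layer invariant gives $s(i,c)\ge s_\ell(i)$ for all outer $i$, so $\Gamma$ is empty. Assume $h\ge1$.

If $\tau\ge W$, then $\Gamma$ contains no probes, and its ballast points have type at most $h$. Hence $|\Gamma|\le P_h<q_{\ell_h}\le q_\ell$.

Suppose instead that $\tau<W$. A probe in $\Gamma$ has $\Lambda(y+h_0-1)\le\tau$, so $y\le t$. By (4), $\Gamma$ contains at most $gh\le L$ probes. Ballast of type 1 has score $Wh_0>\tau$ to $c$, so it is not in $\Gamma$. Ballast of type $\eta$ lies in $\Gamma$ only if
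$$h_0\le\lfloor\tau/W\rfloor+\eta-1<h,$$
which holds for at most $h-1$ types. Consequently
$$|\Gamma|\le L+(h-1)\,gn/k<\ell_h\,n/k\le q_\ell.\qquad\square$$

### 2.2 From Scores to Distances

Every point is both a voter and a candidate. We must therefore also control claims that have inner members, and claims that are centered at outer points.

**Definition 2 (Realization).** A metric $\Delta$ on the population *realizes* the scores through a nondecreasing function $F$ if:

- **(R1)** $\Delta(i,p)=F(s(i,p))$ for every outer $i$ and inner $p$.
- **(R2)** Every inner–inner distance is at most every inner–outer distance. Every inner–outer distance is at most every distance between distinct outer points.
- **(R3)** $\Delta(p,f)\le\Delta(p,c)$ whenever $p$ is inner, $f$ is a fixed option, and $c\ne p$ is not a fixed option.

**Lemma 3 (Correctness).** *Let $\Delta$ realize the scores through $F$, and suppose that $F(\Lambda t+1)>F(\Lambda t)>0$ for all $t\in[T]$. If $V$ is negative, then $X_V$ satisfies mEJR+. If $V$ is positive, then $X_V$ violates mPJR+ and*
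$$\beta^\star(X_V)\ge\min_{t\in[T]}\frac{F(\Lambda t+1)}{F(\Lambda t)}.$$

*Proof.* Suppose $V$ is positive, and take $(S,c,\ell)$ and $t$ from Lemma 1. This claim has radius at most $F(\Lambda t)$. Scores are integers, so all but at most $\ell-1$ slate members are at distance at least $F(\Lambda t+1)$ from every member of $S$. Both conclusions follow.

Suppose $V$ is negative, and let $(S,c,\ell)$ be a claim of radius $r$. Note that $|S|\ge2$, that $c$ is not a fixed option, and that $X_V$ consists of inner points. In each of four cases we find a member of $S$ with $\ell$ slate members within distance $r$.

1. *$S$ has both an inner and an outer member.* One of the two forms an inner–outer pair with $c$. By (R2), $r$ is at least every inner–inner distance. The inner member has all of $X_V$ within distance $r$.
2. *$S$ has only inner members.* Then $\ell\le k|S|/n\le19k/32\le k-Kg$. By (R3), any $p\in S\setminus\{c\}$ has all $k-Kg$ fixed options within distance $\Delta(p,c)\le r$.
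3. *$S$ has only outer members and $c$ is outer.* By (R2), any $i\in S\setminus\{c\}$ has all of $X_V$ within distance $\Delta(i,c)\le r$.
4. *$S$ has only outer members and $c$ is inner.* Let $\tau:=\max_{i\in S}s(i,c)$, so that $r=F(\tau)$. By Lemma 2, some $i\in S$ has $s_\ell(i)\le\tau$. Then $\Delta_\ell(i,X_V)=F(s_\ell(i))\le r$. □

**Lemma 4 (Euclidean embedding).** *Each of the following can be computed in $O(n^{C_0})$ time, where $C_0$ is an absolute constant, with rational coordinates of $O(\log n)$ bits:*

*(a) unit vectors in dimension $2m+14$ that satisfy (R1) for a strictly increasing $F$;*

*(b) unit vectors in dimension $2m+O(\log n)$ that satisfy (R1)–(R3) for a positive, strictly increasing $F$.*

Part (a) holds because the score matrix has rank at most $2m+6$. Part (b) appends nearly orthogonal codewords to the points. The full proof is in Appendix B.

### 2.3 Proofs of the Theorems

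*Proof of Theorems 1–3.* Put $R:=n$ for Theorems 1 and 3, and $R:=1/\delta$ for Theorem 2. In each case we must rule out batch time
$$O(n^C+J\,n^{1-\varepsilon}kR).$$
Decreasing $\varepsilon$ or increasing $C$ only strengthens the statements. We may thus assume that $\varepsilon\le1/2$ and $C\ge C_0$, and for Theorem 3 also that $\varepsilon\le\alpha$.

Let $\gamma:=\varepsilon/(8C)$, and take $\kappa$ from Fact 1. Given a 3-OV instance with sets of size $M$ in dimension $d=\lceil\kappa\log M\rceil$, set
$$n:=\lceil M^{1/(2C)}\rceil,\qquad k:=k(n).$$
We assume throughout that $M$ is large, so $d\le3\kappa C\log n$.

*Instances for Theorem 1.* Take $w=1$, $m=d$ and $T=\lfloor n/(16g)\rfloor$. Then $g=O(\log n)$, so $16g\le k$. Use the vectors of Lemma 4(b). Their dimension is at most $D\log n$, where $D$ depends only on $\varepsilon$ and $C$. By Lemma 3, separating the axioms on $X_V$ decides whether $V$ is positive.

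*Instances for Theorem 2.* Take the same $w$ and $m$, and let $T=\min\{\lfloor n/(16g)\rfloor,\lfloor1/(2\delta)\rfloor\}$. Put distinct inner points at distance 1 and distinct outer points at distance 2. Define the remaining distances by (R1) with
$$F(x):=1+\frac{|\{t\in[T]:x>\Lambda t\}|}{T}.$$
All nonzero distances lie in $[1,2]$, so this is a metric, and (R2) and (R3) hold. For $t\in[T]$,
$$\frac{F(\Lambda t+1)}{F(\Lambda t)}=1+\frac1{T+t-1}>1+\frac{1}{2T}\ge1+\delta.$$
By Lemma 3, $\beta^\star(X_V)\le1$ if $V$ is negative, and $\beta^\star(X_V)>1+\delta$ if $V$ is positive.

*Instances for Theorem 3.* Take $w=\lfloor(\varepsilon/4)\log n\rfloor$, $m=\lceil24\kappa C/\varepsilon\rceil$ and $T=\lfloor n/(16g)\rfloor$. Then $mw\ge d$, and we pad the vectors with zeros. Also $g\le mn^{\varepsilon/4}$, so $16g\le n^\alpha\le k$.

The candidates are the inner points. The voters are the outer points, with further idle points added until there are $n$ voters. Lemmas 1 and 2 do not depend on the number of idle points. Use the vectors of Lemma 4(a), whose dimension $D=2m+14$ is constant. If $V$ is positive, Lemma 1 gives a violation of mPJR+, because $F$ is strictly increasing. If $V$ is negative, every claim falls under the fourth case in the proof of Lemma 3. That case uses only (R1), so mEJR+ holds.

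*Solving 3-OV.* In all three settings,
$$g=O(n^{\varepsilon/4}),\qquad T=\Omega(R/g),\qquad K=\Omega(k/g).$$
Split the first input set into groups of at most $\lfloor n/16\rfloor$ vectors, using as few groups as possible. Split the second set into lists of length $T$ and the third into lists of length $K$, repeating vectors to fill the last list of each.

For each pair of a group and a length-$T$ list, build the population. Run the assumed algorithm on the slates $X_V$ for all $J=\lceil M/K\rceil$ lists $V$. An orthogonal triple exists exactly when some $V$ is positive for some population.

There are $O(M^2/(nT))$ populations. Writing down a slate takes $O(k\log n)$ time, which is within the per-slate bound. The total time is therefore
$$O\!\left(\frac{M^2}{nT}\Big(n^C+\frac MK\,n^{1-\varepsilon}kR\Big)\right)=O\big(M^{5/2}+M^3g^2n^{-\varepsilon}\big)=O\big(M^{3-\varepsilon/(4C)}\big).$$
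Repeat each call $O(\log M)$ times independently and take majorities. Then all answers are correct with probability at least $2/3$. The resulting algorithm solves 3-OV in $O(M^{3-\gamma})$ time, contradicting Fact 1. □

## 3 DISCUSSION

Under SETH, the worst-case running time of the RL-SCA reward cannot be improved by a polynomial factor for admissible $k$. Logarithmic dimension, offline work on the embeddings and sharing across sampled slates do not change this. Anonymous (2026) point to efficient verifiers for other axioms as the way to extend their framework. Corollary 1 shows that, for polynomially large $k$, a polynomially cheaper exact verifier would have to be for an axiom outside the range from mEJR+ to mPJR+.

The cost comes from the number of radii that must be told apart. A single radius $r$ can be checked in $O(n^2)$ time: count each voter's representatives within distance $r$, then form a histogram of these counts over the ball around each unselected candidate. For distances in $[1,2]$, checking the radii $1,1+\delta,1+2\delta,\dots$ up to 2 solves the problem of Theorem 2 in $O(n^2/\delta)$ time. That theorem is therefore also essentially tight when $k=\Theta(n)$.

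Our bounds are conditional, asymptotic and worst-case. They do not address a fixed slate size such as the $k=10$ used to train RL-SCA. Some growth of $k$ is necessary in Theorem 1, since for constant $k$ polynomial preprocessing can tabulate every slate.

Two questions remain open. The first is whether mPJR+ can be verified exactly in $n^{2+o(1)}k$ time. The second is whether Theorem 1 holds in constant dimension when voters and candidates coincide. Our embedding needs logarithmic dimension to keep the outer points apart.

## A RELATED WORK

**Social choice.** Brill & Peters (2023) introduced EJR+ and PJR+ as axioms that can be checked in polynomial time. Kellerhals & Peters (2024) gave the template for moving such axioms to metric spaces. Springham (2026) speeds up PJR+ verification for approval ballots using minimum cuts. Approval ballots correspond to a single radius, so our bounds do not apply to them.

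The closest works to ours are the verifiers of He et al. (2026) and Anonymous (2026). The set $\Gamma$ in Lemma 2 treats each voter as an interval of radii. This viewpoint appears in Proposition 12 of He et al. and is implicit in the sweep used for RL-SCA.

**Fine-grained complexity.** Three of our supporting steps adapt known ideas.

- Splitting an instance into small pieces to absorb polynomial preprocessing follows Abboud & Vassilevska Williams (2014), Goldstein et al. (2017) and Equi et al. (2020).
- Packing Boolean coordinates into integers to lower the dimension is in the spirit of Williams (2018).
- Using codes to keep points of the same class far apart appears in work on closest pairs (David et al., 2018).

The sliding window across levels, and its encoding by slates over one fixed population, are to our knowledge new.

## B DETAILS OMITTED FROM SECTION 2

*Proof of Lemma 4.* **Part (a).** We write each entry of the score table as a sum of products. In each product, one factor depends only on the outer point and the other only on the inner point.

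For a probe and a challenger, the score is
$$(\Lambda y+Wu^2)\cdot1+\sum_{j'=1}^m\Big((-2Wu\,\mathbf 1[j=j'])\cdot a_{j'}+(W\,\mathbf 1[j=j'])\cdot a_{j'}^2\Big),$$
which has $2m+1$ products. For a probe and an option, let $e':=\operatorname{key}(j,u\wedge b^y_j)$, which depends only on the probe. The score is
$$(\Lambda y+e'^2)\cdot1+1\cdot\big(\Lambda(h-1)+e^2+\sigma\big)+(-2e')\cdot e,$$
which has three products. For ballast and an option, the score $W\cdot(h+1)+(-W\eta)\cdot1$ has two products.

Give each product its own coordinate, and set that coordinate to zero on points of the other kinds. This yields integer vectors $\varphi_i,\psi_p\in\mathbb Z^{2m+6}$ with $s(i,p)=\langle\varphi_i,\psi_p\rangle$. Since $m,g,K,T\le n$, their norms are less than some integer $U$ that is bounded by a fixed polynomial in $n$.

By Lagrange's theorem, $U^2-\|\varphi_i\|^2$ and $U^2-\|\psi_p\|^2$ are sums of four integer squares. Exhaustive search finds such representations in polynomial time. Append eight coordinates. Use the first four to raise the norm of each $\varphi_i$ to $U$, and the last four to do the same for each $\psi_p$. The inner products $\langle\varphi_i,\psi_p\rangle$ do not change.

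Set $\zeta_i:=-\varphi_i/U$ and $\zeta_p:=\psi_p/U$. These are rational unit vectors in dimension $2m+14$, and
$$\|\zeta_i-\zeta_p\|^2=2+2s(i,p)/U^2.$$
This is strictly increasing in the score, which proves (a).

**Part (b).** Let $\lambda$ be the smallest perfect square that is at least $128\ln n$. By Hoeffding's inequality, a fixed vector in $\{\pm1\}^\lambda$ has inner product greater than $\lambda/8$ with at most a fraction $\exp(-\lambda/128)\le1/n$ of that cube. A greedy search through the cube therefore finds $n$ vectors with pairwise inner products at most $\lambda/8$. It takes $2^\lambda n^{O(1)}$ time, which is bounded by a fixed polynomial in $n$.

Dividing by the integer $\sqrt\lambda$ gives a rational unit vector $\xi_p$ for each point $p$ of the population, with $\langle\xi_p,\xi_{p'}\rangle\le1/8$ whenever $p\neq p'$. Define unit vectors in $\mathbb R\times\mathbb R\times\mathbb R^\lambda\times\mathbb R^\lambda$ by
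$$\theta_p:=\begin{cases}\left(\tfrac45,\ \tfrac35,\ 0,\ 0\right)&\text{if $p$ is a fixed option},\\[2pt] \left(\tfrac45,\ \tfrac{12}{25},\ \tfrac9{25}\xi_p,\ 0\right)&\text{if $p$ is any other inner point},\\[2pt] \left(\tfrac35,\ 0,\ 0,\ \tfrac45\xi_p\right)&\text{if $p$ is outer}.\end{cases}$$
For distinct points, the inner products are as follows.

| Pair | $\langle\theta_p,\theta_{p'}\rangle$ |
|---|---|
| two fixed options | $1$ |
| a fixed option and a non-fixed inner point | $0.928$ |
| two non-fixed inner points | between $0.74$ and $0.89$ |
| an inner point and an outer point | $0.48$ |
| two outer points | at most $0.44$ |

Finally, place point $p$ at
$$z_p:=\left(\tfrac{220}{221}\,\theta_p,\ \tfrac{21}{221}\,\zeta_p\right).$$
Since $220^2+21^2=221^2$, this is a unit vector. Its dimension is $2m+2\lambda+16$, and its coordinates are rationals with $O(\log n)$ bits. We have
$$\left(\tfrac{221}{220}\right)^2\langle z_p,z_{p'}\rangle=\langle\theta_p,\theta_{p'}\rangle+\left(\tfrac{21}{220}\right)^2\langle\zeta_p,\zeta_{p'}\rangle.$$
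The last term has absolute value below $0.01$, while consecutive rows of the table differ by more than $0.02$. Distance between unit vectors decreases as the inner product grows. Hence every pair in one row is closer than every pair in any later row, which gives (R2) and (R3).

For outer $i$ and inner $p$, the right side equals $0.48-(21/220)^2s(i,p)/U^2$. So $\|z_i-z_p\|$ is a positive, strictly increasing function of $s(i,p)$ on the range of the scores, which gives (R1). □
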